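# Sharp Exponents for the Number of Targeted Random Projections Needed to Use a Marginally Uncorrelated Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Targeted random projection samples predictors according to their marginal correlations with the response, compresses them, and aggregates over repeated draws. An important predictor with zero marginal correlation is never ruled out by this scheme. We determine how many draws are needed before it can be used. The setting is a Gaussian linear model with three active predictors, where the dimension $p\gg n$ and the projection size $m\le n$ grow as powers of the sample size $n$. The learner is arbitrary, but sees the compressed features and not the projection matrices. Let $s$ be the typical number of uncorrelated predictors retained in a draw. Up to factors $n^{o(1)}$, and apart from boundary cases, the necessary and sufficient number of draws is $\max\{p/s,\,p/m,\,ps/(mn)\}$ when $s\ll n\sqrt m$. At $s=n\sqrt m$ it jumps by the factor $p/s$. Beyond that point it is $n(p/s)^2\{s^2/(mn^2)\}^k$, where $k$ is the least integer with $n^{2k-1}\gg p$. The result holds for Gaussian projections, and for three-point projections observed with noise of any inverse polynomial size.

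**Some key words:** Aggregation; Cumulant; Large $p$, small $n$; Lower bound; Random projection; Screening; van Trees inequality.

**Short title:** Number of Targeted Random Projections

## 1 Introduction

When predictors far outnumber observations, the design is often reduced before a model is fitted. Independence screening keeps the predictors most correlated with the response. Its best known weakness, noted by Fan and Lv (2008), is that a predictor can be marginally uncorrelated with the response and still matter jointly. Random projection instead replaces the predictors by random linear combinations. Its prediction error has been studied by Maillard and Munos (2009), Guhaniyogi and Dunson (2015), Thanei et al. (2017) and Slawski (2018), among others.

Mukhopadhyay and Dunson (2017) combine the two devices in targeted random projection (TARP). Each predictor is kept with probability proportional to a power $\delta$ of its absolute sample correlation, and those kept are projected at random. The resulting features may be passed to any prediction algorithm. Their theory concerns one draw, while their implementation averages many, and they mention estimated aggregation weights as a possible refinement. Parzer et al. (2023) develop a related ensemble.

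Since every predictor is eventually selected, a good enough aggregation rule might overcome the weakness of screening. Existing results on ensemble size do not decide this. Cannings and Samworth (2017) compare a specified finite ensemble with its infinite version, and Tian and Feng (2021) count the random subspaces needed to cover the active predictors. If each draw retains $s$ of $p$ predictors and yields $m$ features, then coverage requires $p/s$ draws and a dimension count requires $p/m$. We know of no stronger bound that applies to every aggregation rule.

We find the exact exponent in a model with one important but marginally uncorrelated predictor, for learners that do not see the projection matrices. The larger of the two elementary bounds is sharp when $s\le n$. For $s\gg n$, both are too small by a power of $n$. The exponent is discontinuous at $s=n\sqrt m$, so an arbitrarily small change in $\delta$ can change the required number of draws by a fixed power of $n$. With fewer draws than the exponent requires, the best learner is asymptotically no better than one that ignores the predictor.

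The lower bound is related to overcomplete independent component analysis, with the design as the mixing matrix. There, Anandkumar et al. (2014) give upper bounds from fourth-order tensors, Anderson et al. (2014) give lower bounds in low dimension, and Auddy and Yuan (2023) give minimax rates for square mixing matrices. These results do not cover TARP, whose sources share a sparse support across $m$ observations, may be discrete, and are selected using the mixing matrix itself. Our proof applies the van Trees inequality along vector fields that leave all cumulants of order below $2k$ unchanged.

Section 2 describes the model and the learners. Section 3 states the results, and the Appendix contains the proofs.

## 2 The Setting

### 2.1 The regression model

Let $t,u,\varepsilon,x_1,\ldots,x_p$ be independent $N(0,1)$ variables. Fix $J\le p$ and put

$$x_{p+1}=t,\qquad x_{p+2}=\frac{u+x_J}{\sqrt2},\qquad y=x_{p+1}+\sqrt2\,x_{p+2}-x_J+\varepsilon. \tag{1}$$

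The predictors have unit variances, and the eigenvalues of their covariance matrix lie between $1-2^{-1/2}$ and $1+2^{-1/2}$. Since $y=t+u+\varepsilon$, the last two predictors have correlations $3^{-1/2}$ and $6^{-1/2}$ with $y$. The active predictor $x_J$ is independent of $y$.

We have $n$ training observations, with response vector $\mathbf y_n$, and one independent new point. Let $w_j\in\mathbb R^n$ hold the training values of $x_j$, let $\theta_j$ be its value at the new point, and write $\mathbf x_j=(w_j',\theta_j)'$.

### 2.2 The projections

Let $r_j$ be the Pearson correlation of $w_j$ and $\mathbf y_n$. The inclusion probabilities of TARP are $q_j=|r_j|^\delta/\max_i|r_i|^\delta$. One draw produces the $(n+1)\times m$ matrix of compressed features

$$Z=\sum_{j=1}^{p+2}\gamma_j\mathbf x_j\xi_j'+\tau G. \tag{2}$$

Given the data, the indicators $\gamma_j\sim\text{Bernoulli}(q_j)$, the entries of $\xi_j\in\mathbb R^m$, and the $N(0,1)$ entries of $G$ are all independent. We treat two cases.

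**Gaussian projection.** The entries of $\xi_j$ are $N(0,1)$, and $\tau=0$.

**Three-point projection.** The entries equal $\pm(2\psi)^{-1/2}$ with probability $\psi$ each and are zero otherwise, for fixed $\psi\in(0,1/2)$. This is the RIS-RP matrix of Mukhopadhyay and Dunson (2017). We take $\tau=n^{-K}$, where $K\ge0$ is fixed and arbitrarily large. The noise represents finite precision; see Remark 3.

Each $r_j$ with $j\le p$ is of order $n^{-1/2}$. The typical number of these predictors in a draw is therefore of order

$$s=p\,n^{-\delta/2}.$$

### 2.3 Learners and risk

Let $Z^{(1)},\ldots,Z^{(N)}$ be draws that are independent given the data. A *learner* is any measurable function $\hat y$ of

$$\mathbf y_n,\quad \mathbf x_{p+1},\quad \mathbf x_{p+2},\quad Z^{(1)},\ldots,Z^{(N)}.$$

Thus the two predictors that screening finds are also supplied uncompressed. The class includes simple averaging, Bayesian model averaging, stacking, and selection of draws by cross-validation. It also includes any nonlinear method trained on all $Nm$ features together. The projection matrices are withheld because, with enough draws, they would let the learner reconstruct the uncompressed design.

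The smallest excess prediction risk is

$$\mathcal R_n(N)=\inf_{\hat y}E\big\{\hat y-(\theta_{p+1}+\sqrt2\,\theta_{p+2}-\theta_J)\big\}^2.$$

This is the minimum mean squared error for estimating $\theta_J$. It is nonincreasing in $N$, it does not depend on $J$, and $\mathcal R_n(0)=1/2$.

## 3 Theory on Predictive Accuracy

Fix $a>1$, $0<c\le1$ and $\delta>0$. Suppose that $p=n^{a+o(1)}$ and $m=n^{c+o(1)}$, so that $s=n^{b+o(1)}$ with $b=a-\delta/2$. Let $k\ge2$ be the least integer with $2k-1>a$. Define the exponent $\zeta$ as follows.

| Range | $\zeta$ | Corresponding number of draws |
|---|---|---|
| $b\le c$ | $a-b$ | $p/s$ |
| $c\le b\le1$ | $a-c$ | $p/m$ |
| $1\le b<1+c/2$ | $a+b-c-1$ | $ps/(mn)$ |
| $b>1+c/2$ | $1+2(a-b)+k(2b-c-2)$ | $n(p/s)^2\{s^2/(mn^2)\}^k$ |

**Theorem 1.** *Consider model (1) with either projection of Section 2.2. Suppose that $b<1+c/2$, or that $b>1+c/2$ and $a$ is not an odd integer. Then, for every $\eta>0$,*

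$$\mathcal R_n(N)\to\tfrac12\quad\text{if }N\le n^{\zeta-\eta},\qquad\qquad \mathcal R_n(N)\to0\quad\text{if }N\ge n^{\zeta+\eta}.$$

**Remark 1.** At $b=1+c/2$ the exponent jumps by $\delta/2$. Below this point, the learner in our proof recognizes which draws contain $x_J$. Above it, the learner uses a cumulant computed across draws. For example, if $p=n^{5/2}$ and $m$ is proportional to $n$, then

$$\zeta=5-\delta\quad(\delta<2),\qquad \zeta=3-\delta/2\quad(2<\delta\le3),\qquad \zeta=\delta/2\quad(\delta\ge3).$$

**Remark 2.** The smallest exponent is $a-c$, attained exactly when $2(a-1)\le\delta\le2(a-c)$. Even then, consistency needs $p^{1-o(1)}$ compressed features in total. The recommended default $\delta=\{1+\log(p/n)\}/2$ diverges. For this choice, inequality (9) below gives $\mathcal R_n(N)\to1/2$ for every polynomially bounded $N$.

**Remark 3.** For three-point projections, the lower bound also holds if no noise is added and the entries of $Z$ are rounded to multiples of $n^{-K}$. For $b\le1$ it holds with neither noise nor rounding. For $b>1$ we make no claim about three-point features known to infinite precision.

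**A bound for general designs.** The main step does not require a Gaussian training design or a particular screening rule. Fix nonzero $w_1,\ldots,w_P\in\mathbb R^n$ and probabilities $q_1,\ldots,q_P$, and let $\theta\sim N(0,I_P)$. Given $\theta$, observe $N$ independent copies of

$$Z=\sum_{j=1}^P\gamma_j\mathbf x_j\xi_j'+W+\tau_0G. \tag{3}$$

Here $\xi_j$ has Gaussian or three-point entries, and $W$ is an independent matrix whose law $\nu$ does not depend on $\theta$. Call a sequence *negligible* if it is $O(n^{-A})$ for every $A$. Say that a law *has the factor* $\varphi$ if it equals $\varphi*\nu_1$ for some probability measure $\nu_1$.

**Assumption (C1)** We have $\|w_j\|^2\le2n$ and $\bar q=\max_jq_j\le1/2$. The quantities $P$, $N$, $m$ and $1/\tau_0$ are bounded by a fixed power of $n$.

**Assumption (C2)** Let $\Pi_j$ be the orthogonal projection onto the plane spanned by $(w_j',0)'$ and $(0,\ldots,0,1)'$. For some $\sigma=\sigma_n>0$, let $\varphi_j$ be the law of $\sigma\Pi_jG$. Uniformly in $j$, the law $\nu$ is within negligible total variation distance of a law having the factor $\varphi_j$.

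Put $\lambda=mn^2/\sigma^4$. Let $\mathcal M_J$ be the minimum mean squared error for $\theta_J$ given the $N$ copies and $\theta_J+u_0$, where $u_0$ is an independent $N(0,1)$ variable.

**Theorem 2.** *Let (C1) and (C2) hold, and fix $\eta>0$. Then, for a constant $C$,*

$$\frac1P\sum_{J=1}^P\mathcal M_J\ge\frac{1-o(1)}{2+CNI_n}$$

*in each of the following cases:*

*(a) $\sigma^2\ge n^{1+\eta}$, with $I_n=\bar q\lambda/n$;*

*(b) $\lambda\le n^{-\eta}$ and $P\ge n^{2k-3+\eta}$ for a fixed integer $k\ge2$, with $I_n=\bar q^{\,2}\lambda^k/n$.*

Both theorems are proved in the Appendix.

**Remark 4.** Theorem 1 of Mukhopadhyay and Dunson (2017) asserts posterior contraction for one draw. It assumes bounded predictors and their conditions (A1) and (A2), so it does not cover (1). These assumptions do not remove the difficulty, however.

To see this, make $t,u,x_1,\ldots,x_p$ random signs, append $p$ copies of $x_{p+1}$, and fix $\delta>6a$. The average in their (A1) tends to $3^{-\delta/2}/2$. With probability tending to one, the copies have $q_j=1$ and $\sum_{j\le p}q_j\le p^{-2}$. On that event their (A2) holds with $k_n=\lceil\sqrt n\rceil$ and $n\varepsilon_n^2=5k_n\log p$. Their growth conditions, with $D$ as defined in their proof, hold for $m=\lceil n^{1/4}\rceil$.

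Yet one draw omits $x_J$ with probability tending to one, and the compressed model then stays a fixed Hellinger distance from the truth. Read as a statement about the posterior given one drawn matrix, their theorem therefore needs a further hypothesis. We do not use it.

## 4 Appendix

Throughout, $C$ denotes a constant that may change between occurrences, and $n$ is large. We write $H_d$ for the orthonormal Hermite polynomials. For a probability measure $f$ and a signed measure $h\ll f$, put $\|h\|_f^2=\int(dh/df)^2\,df$.

### Some Useful Results

We use three published facts.

- **Reweighting** (Cohen et al., 2015, Lemma 1). Let $V\subset\mathbb R^P$ have dimension $D$, and let $\alpha>0$. There is a diagonal matrix $\Lambda$ with entries in $[0,1]$, at most $D/\alpha$ of them different from one, such that the rows of an orthonormal basis matrix of $\Lambda V$ have squared norms at most $\alpha$.
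- **Matrix Chernoff bound** (Tropp, 2012, Theorem 1.1). Let $S$ be a sum of independent positive semidefinite $D\times D$ matrices of norm at most $L$, with $ES\succeq\mu I$. Then $\Pr\{\lambda_{\min}(S)\le\mu/2\}\le De^{-\mu/(8L)}$.
- **Hypercontractivity** (Janson, 1997, Chapter 5). A polynomial $R$ of degree $d$ in Gaussian variables satisfies $\|R\|_r\le C_{r,d}\|R\|_2$ for $r\ge2$.

**Lemma 1.** *For probability measures $\nu$ and $\tilde\nu$, we have $\|h*\nu\|_{f*\nu}\le\|h\|_f$. If $\int(dh/df)^4df\le M^4$ and the total variation distance between $\nu$ and $\tilde\nu$ is at most $\epsilon$, then*

$$\|h*\nu\|_{f*\nu}\le\|h*\tilde\nu\|_{f*\tilde\nu}+4M\epsilon^{1/4}.$$

*Proof.* Let $X\sim f$ and $W\sim\nu$ be independent, and put $\Psi=(dh/df)(X)$. Then $\|h*\nu\|_{f*\nu}=\|E(\Psi\mid X+W)\|_2$, which gives the first claim.

Replacing $\Psi$ by $\Psi_T=\Psi1(|\Psi|\le T)$ changes this norm by at most $M^2/T$. Also,

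$$\|E(\Psi_T\mid X+W)\|_2^2=E\Psi_T^2-\min_{|g|\le T}E\{\Psi_T-g(X+W)\}^2,$$

and the right side changes by at most $4T^2\epsilon$ when $\tilde\nu$ replaces $\nu$. The two norms therefore differ by at most $2M^2/T+2T\sqrt\epsilon$. Take $T=M\epsilon^{-1/4}$. ∎

**Lemma 2.** *Under (C1), fix $j$ and drop it from the notation. Let $|\theta|\le\sqrt n$, let $\pi$ be the law of $\gamma\mathbf x\xi'$, let $\varphi$ be as in (C2), and write $\partial=\partial/\partial\theta$.*

*a. If $\sigma^2\ge n^{1+\eta}$, then $\|\partial(\pi*\varphi)\|^2_{\pi*\varphi}\le Cq\lambda/n$.*

*b. If $\lambda\le n^{-\eta}$, there is a constant-coefficient differential operator $\mathcal D$ in the matrix variable, of order at most $2k-2$, such that*

$$\|\partial(\pi*\varphi)-\mathcal D(\pi*\varphi)\|^2_{\pi*\varphi}\le Cq^2\lambda^k/n.$$

*Each coefficient of $\mathcal D$ is bounded by $n^C$. It is given by a polynomial in $(q,w,\theta)$, the same for all $j$, of degree less than $k$ in $q$ and at most $2k-3$ in $(w,\theta)$.*

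*Proof.* All these measures live on the space of matrices whose columns lie in the range of $\Pi$. This space does not depend on $\theta$. Let $\mu$ be the law of $\mathbf x\xi'$ and $\delta_0$ the point mass at zero. With $\Delta=\mu-\delta_0$, we have $\pi=\delta_0+q\Delta$.

We begin with part b. Let $S$ be a sum of $l\le k$ independent copies of $\xi$, and let $\tilde S$ be an independent copy of $S$. Their entries are independent, symmetric and sub-Gaussian. Hence $E\exp(zS'\tilde S)\le2$ for $|z|\le(Cm)^{-1/2}$. Since $\|\mathbf x\|^2\le3n$, it follows that

$$\|\mu^{*l}*\varphi\|_\varphi^2=E\exp(\|\mathbf x\|^2S'\tilde S/\sigma^2)\le2,\qquad \|ES^{\otimes2\ell}\|^2=E(S'\tilde S)^{2\ell}\le2(2\ell)!(Cm)^\ell.$$

For $1\le i\le k$, expand $\Delta^{*i}$ binomially. Its odd moments vanish. Its moment tensor of order $2\ell$ is $\mathbf x^{\otimes2\ell}\otimes A_{i\ell}$, where $A_{i\ell}$ depends only on the law of $\xi$ and satisfies $\|A_{i\ell}\|^2\le(2\ell)!(Cm)^\ell$. Moreover, $A_{i\ell}=0$ for $\ell<i$, because the Fourier transform of $\Delta$ vanishes to second order at zero.

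Differentiating the Hermite expansion of $\Delta^{*i}*\varphi$ gives

$$F_i:=\frac1i\partial(\Delta^{*i}*\varphi)=\sum_{\ell\ge i}\mathcal D_{i\ell}\varphi,\qquad \mathcal D_{i\ell}=\frac{\langle\partial(\mathbf x^{\otimes2\ell})\otimes A_{i\ell},\nabla^{\otimes2\ell}\rangle}{i\,(2\ell)!}.$$

The terms are orthogonal for $\|\cdot\|_\varphi$, and

$$\|\mathcal D_{i\ell}\varphi\|_\varphi^2\le\frac{(2\ell)^2(3n)^{2\ell-1}\|A_{i\ell}\|^2}{(2\ell)!\,\sigma^{4\ell}}\le\frac{(C\lambda)^\ell}{n}. \tag{4}$$

This bound is uniform in $\theta$, which justifies termwise differentiation.

The product rule gives $F_i=\Delta^{*(i-1)}*F_1$, so $\pi*F_i=F_i+qF_{i+1}$. Telescoping yields

$$\partial(\pi*\varphi)=qF_1=\pi*\sum_{i=1}^{k-1}(-1)^{i-1}q^iF_i+(-1)^{k-1}q^kF_k.$$

Define $\mathcal D=\sum_{1\le i\le\ell<k}(-1)^{i-1}q^i\mathcal D_{i\ell}$, which has the stated form. Then

$$\partial(\pi*\varphi)-\mathcal D(\pi*\varphi)=\pi*\sum_{i<k}(-1)^{i-1}q^i\sum_{\ell\ge k}\mathcal D_{i\ell}\varphi+(-1)^{k-1}q^kF_k.$$

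Only orders $\ell\ge k$ remain. Bound the first term using Lemma 1 and (4), and the second using $\pi*\varphi\ge\varphi/2$ and (4). This proves part b.

For part a, the inequality $\pi\ge q\mu$ bounds the left side by $q\|\partial(\mu*\varphi)\|^2_{\mu*\varphi}$. The columns are independent under $\mu*\varphi$, so this Fisher information is $m$ times its value at $m=1$. When $m=1$, Jensen's inequality gives $\mu*\varphi\ge e^{-\|\mathbf x\|^2/(2\sigma^2)}\varphi\ge\varphi/2$. Then (4) with $i=1$ bounds the information by $Cn/\sigma^4$. ∎

**Lemma 3.** *Let $P\le n^C$, let $d$ be fixed, and let $V\subset\mathbb R^P$ have dimension $D\le CPn^{-\eta}$. Let $V(\theta)$ be the span of the vectors $(v_j\theta_j^i)_{j\le P}$ with $v\in V$ and $0\le i\le d$. There is a compactly supported Lipschitz map $B:\mathbb R^P\to\mathbb R^{P\times P}$ whose columns are orthogonal to $V(\theta)$ and which satisfies, for $\theta\sim N(0,I_P)$,*

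$$\|B\|_{\rm op}\le1,\qquad E\operatorname{tr}B=P-o(P),\qquad E\sum_j\|\partial_jB\|_F^2=o(P).$$

*Proof.* Apply reweighting with $\alpha=n^{-\eta/2}$, and let $u_j$ be the rows of an orthonormal basis matrix of $\Lambda V$. Put $H=(H_0,\ldots,H_d)$, and let $\Phi$ have rows $u_j\otimes H(\theta_j)$. Its column space is $\Lambda V(\theta)$, and $E\Phi'\Phi=I$. Let $Q$ be the orthogonal projection onto that space.

When $|\theta_j|\le\log n$, row $j$ has squared norm at most $C\alpha(\log n)^{2d}$. Apply the matrix Chernoff bound to the rows truncated in this way. It shows that the event

$$\|\theta\|_\infty\le\log n,\qquad \lambda_{\min}(\Phi'\Phi)\ge1/3$$

fails with negligible probability. Choose $\chi:\mathbb R^P\to[0,1]$, with Lipschitz constant at most $n^C$, that equals one on this event and vanishes when $\|\theta\|_\infty\ge2\log n$ or $\lambda_{\min}(\Phi'\Phi)\le1/4$. If $\Lambda V=\{0\}$, omit the eigenvalue conditions. Set

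$$B=\chi\Lambda(I-Q).$$

The orthogonality and the norm bound are immediate. The trace claim follows from $\operatorname{tr}\{\Lambda(I-Q)\}\ge P-D/\alpha-(d+1)D$.

On the support of $\chi$, the derivative $\partial_jQ$ is the sum of $(I-Q)(\partial_j\Phi)(\Phi'\Phi)^{-1}\Phi'$ and its transpose. Thus $\|\partial_jQ\|_F\le4\|u_j\|\,\|\dot H(\theta_j)\|$, where $\dot H$ is the derivative of $H$. These terms contribute $O(D)$ to the last expectation in the lemma. The contribution of $\nabla\chi$ is negligible, since $\nabla\chi=0$ almost everywhere on $\{\chi=1\}$. ∎

The next lemma is used to verify (C2) for discrete entries. Its two-replica step follows the approach to Gaussian projections of Diaconis and Freedman (1984) and Reeves (2017).

**Lemma 4.** *Let $n^{1+\eta}\le L\le n^C$ and $n^{-C}\le\tau\le1$. Let $\mathbf e\in\mathbb R^{n+1}$ be a unit vector, and let $X_0$ be an $(n+1)\times L$ matrix whose columns are orthogonal to $\mathbf e$ and have norms at most $n$. Take independent $g\sim N(0,I_L)$, $G\sim N(0,I_{n+1})$ and $\omega$ uniform on $\{\pm1\}^L$. Consider the conditional law, given $g$, of*

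$$(X_0+\mathbf eg')\omega+\tau G.$$

*Its total variation distance from the class of laws having the factor $N(0,L\mathbf e\mathbf e'/2)$ has negligible expectation, uniformly in $X_0$ and $\mathbf e$.*

*Proof.* Let $Y$ be the component of this vector orthogonal to $\mathbf e$, and let $\mu_Y$ be the conditional law of $\omega$ given $Y$. The pair $(Y,\omega)$ is independent of $g$.

Except with negligible probability, $Y$ lies in a fixed cube of volume $(4nL)^n$, and its marginal density at $Y$ is at least $e^{-n}(4nL)^{-n}$. Its conditional density given $\omega$ is at most $\tau^{-n}$. On this event, Bayes' formula gives $\mu_Y(\omega)\le2^{-L}e^{Cn\log n}$ for every $\omega$.

Draw $\omega$ and $\tilde\omega$ independently from $\mu_Y$, and put $\rho=\omega'\tilde\omega/L$. On the same event, Hoeffding's inequality bounds $\Pr(|\rho|>n^{-\eta/3}\mid Y)$ by $2\exp(2Cn\log n-n^{1+\eta/3}/2)$. Consequently,

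$$E|\rho|^r=O(n^{-r\eta/3})\quad\text{for each fixed }r. \tag{5}$$

Put $\beta=(1+\tau^2/L)^{-1/2}$, and let $T$ be the component along $\mathbf e$ multiplied by $\beta/\sqrt L$. By Mehler's formula, its density given $(g,Y)$ is

$$\phi(z)\sum_{d\ge0}\beta^dc_dH_d(z),\qquad c_d=\int H_d(g'\omega/\sqrt L)\,d\mu_Y(\omega),$$

where $\phi$ is the standard normal density. We have $c_0=1$ and $E(c_d^2\mid Y)=E(\rho^d\mid Y)$.

Fix $A>0$. Dropping the terms with $d>d_0$ causes an expected $L^1$ error of at most $\{E|\rho|^{d_0}/(1-\beta^2)\}^{1/2}$. By (5), this is $O(n^{-A})$ for a large fixed $d_0$.

Now put $R(z)=\sum_{d=1}^{d_0}(\sqrt2\beta)^dc_dH_d(z)$. The truncated series is obtained from the signed density $\phi(1+R)$ by convolving with $\phi$ and rescaling the variable by $2^{-1/2}$. This signed density has total mass one. Its negative part has mass at most $\int|R|^r\phi$ for every $r\ge2$.

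Given $Y$, the function $R$ is a polynomial of degree at most $2d_0$ in $(g,z)$, with Gaussian second moment at most $CE(|\rho|\mid Y)$. Hypercontractivity and Jensen's inequality give $E\int|R|^r\phi\le CE|\rho|^{r/2}$, which is $O(n^{-A})$ for large $r$. We may therefore replace $\phi(1+R)$ by its normalized positive part, at expected $L^1$ cost $O(n^{-A})$.

After this replacement, the component along $\mathbf e$ contains an independent normal summand of variance $L/(2\beta^2)\ge L/2$. Since $A$ was arbitrary, the lemma follows. ∎

### Proofs of the Theorems

**Proof of Theorem 2.** Let $f=f_\theta$ be the density of (3). In case (b), let $\mathcal D_j$ be the operator in Lemma 2. In case (a), put $\mathcal D_j=0$.

*Bounding the scores.* We claim that, uniformly over $j$ and $\|\theta\|_\infty\le2\log n$,

$$\|\partial_jf-\mathcal D_jf\|_f^2\le CI_n+\epsilon_n, \tag{6}$$

with $\epsilon_n$ negligible.

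Let $\varphi_0$ be the law of $\tau_0G$. Put $f_j=\pi_j*\varphi_0$ and $h_j=\partial_jf_j-\mathcal D_jf_j$. The ratio $h_j/f_j$ is a conditional expectation of a polynomial in $(\gamma_j,\xi_j,G)$ of bounded degree, with coefficients bounded by $n^C$. Its fourth moment is therefore at most $n^C$. Furthermore,

$$h_j*\varphi_j=\{\partial_j(\pi_j*\varphi_j)-\mathcal D_j(\pi_j*\varphi_j)\}*\varphi_0.$$

Lemmas 1 and 2 give $\|h_j*\tilde\nu\|^2_{f_j*\tilde\nu}\le CI_n$ whenever $\tilde\nu$ has the factor $\varphi_j$. By (C2) and the second part of Lemma 1, the same bound holds for $\nu$, with a larger constant and a negligible added term. Convolving with all $\pi_i$, $i\ne j$, proves (6).

*The van Trees inequality.* We derive the form needed here; see Bobrovsky et al. (1987) and Gill and Levit (1995). Let $v(\theta)$ be a compactly supported Lipschitz vector field. Put $O=\theta_J+u_0$, and let $\Gamma$ be the joint density of $\theta$, $O$ and the $N$ copies. Define

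$$S=\frac{\operatorname{div}_\theta(v\Gamma)}{\Gamma}=(\operatorname{div}v-\theta'v)+v_J(O-\theta_J)+\sum_{l=1}^N\frac{\partial_vf}{f}(Z^{(l)}).$$

Integration by parts gives $E\{(\hat\theta-\theta_J)S\}=Ev_J$ for every square integrable estimator $\hat\theta$. Given $\theta$, the terms after the first are independent and centered. Gaussian integration by parts also gives

$$E(\operatorname{div}v-\theta'v)^2=E\|v\|^2+E\sum_{i,j}\partial_iv_j\,\partial_jv_i\le E\|v\|^2+E\|\nabla v\|_F^2.$$

By the Cauchy–Schwarz inequality,

$$\mathcal M_J\ge\frac{(Ev_J)^2}{2E\|v\|^2+E\|\nabla v\|_F^2+NE\|\partial_vf\|_f^2}. \tag{7}$$

*Choosing the vector fields.* In case (a), take $V=\{0\}$. In case (b), let $V$ be spanned by the vectors $(q_j^iM(w_j))_{j\le P}$, where $0\le i<k$ and $M$ is a monomial of degree at most $2k-3$. Then $\dim V\le k(n+1)^{2k-3}\le CPn^{-\eta}$. Take $B$ from Lemma 3, with $d=2k-3$ in case (b), and let $v^J$ be its $J$th column.

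Each coefficient of $\mathcal D_j$, viewed as a vector indexed by $j$, belongs to $V(\theta)$. Hence $\sum_jv^J_j\mathcal D_j=0$. Since $\|B\|_{\rm op}\le1$, on the support of $B$ we obtain

$$\sum_J\|\partial_{v^J}f\|_f^2=\sum_J\Big\|\sum_jB_{jJ}(\partial_jf-\mathcal D_jf)\Big\|_f^2\le\sum_j\|\partial_jf-\mathcal D_jf\|_f^2.$$

Use $v^J$ in (7), sum over $J$, and apply the Cauchy–Schwarz inequality and (6). This gives

$$\sum_J\mathcal M_J\ge\frac{(E\operatorname{tr}B)^2}{2P+o(P)+NP(CI_n+\epsilon_n)}.$$

As $E\operatorname{tr}B=P-o(P)$ and $N\epsilon_n\to0$, the theorem follows. ∎

**Proof of Theorem 1: the lower bound.** Generate $t,u,\varepsilon,x_1,\ldots,x_p$ once, and use the same sample for every $J$. Let $\mathcal A_n$ be the event on which

- $\|w_j\|^2\le2n$ and $|r_j|\le n^{-1/2}\log n$ for all $j\le p$;
- $r_{p+1}\ge1/2>|r_{p+2}|$ for every choice of $J$.

Gaussian concentration and a union bound show that its complement has negligible probability. Define $\tilde q_j=\min\{1,|r_j/r_{p+1}|^\delta\}$. For $j\le p$, this does not depend on $J$ and is at least $|r_j|^\delta$. On $\mathcal A_n$,

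$$q_j=\tilde q_j\le(2n^{-1/2}\log n)^\delta\qquad(j\le p). \tag{8}$$

Extra information can only lower the risk. Reveal $J$, all training data, and the summands $j=p+1,p+2$ of each draw. The learner must then estimate $\theta_J$ from $\sqrt2\,\theta_{p+2}=\theta_J+u_0$ and the remaining sums. On $\mathcal A_n$, these sums do not depend on $J$. Since $\mathcal R_n(N)$ does not depend on $J$ either, we may average the conditional risks over any set of indices.

*The case $b\le1$.* Reveal also every $\gamma$, $\xi$ and $G$. The draws then determine exactly $Q(\theta_1,\ldots,\theta_p)'$, for an orthogonal projection $Q$ of rank at most $\sum_l\min(m,\sum_{j\le p}\gamma_j^{(l)})$. The conditional variance of $\theta_J$ is

$$\frac{1-Q_{JJ}}{2-Q_{JJ}}\ge\frac{1-Q_{JJ}}2.$$

Averaging over $J\le p$ and using (8) gives

$$\mathcal R_n(N)\ge\frac12-\frac N2\min\Big\{\frac mp,\ (2n^{-1/2}\log n)^\delta\Big\}-o(1). \tag{9}$$

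This proves the lower bound in the first two ranges.

*The case $b>1$.* Put $P=\lfloor p/2\rfloor$, reveal $\theta_i$ for $P<i\le p$, and average over $J\le P$. The sum over $P<i\le p$ now acts as noise. We show that, with probability tending to one, the experiment has the form (3) with $\sigma^2\asymp s$. Assumption (C1) will hold on $\mathcal A_n$. Represent the indicators as $\gamma_i=1(U_i\le\tilde q_i)$, with independent uniform variables $U_i$.

*Checking (C2) for Gaussian entries.* For $P<i\le p$, put

$$\tilde\gamma_i=1\big(U_i\le n^{-\delta/2},\ |r_i|\ge n^{-1/2},\ \|\mathbf x_i\|^2\le3n\big)\le\gamma_i.$$

Given $\mathbf y_n$, the matrices $\tilde\gamma_i\mathbf x_i\mathbf x_i'$ are independent. The last two conditions hold together with probability at least $1/4$, because $\sqrt n\,r_i$ is asymptotically standard normal. The integral of the square of a standard normal variable over any event of probability at least $1/4$ is bounded away from zero. Hence $E(\tilde\gamma_i\mathbf x_i\mathbf x_i'\mid\mathbf y_n)\succeq n^{-\delta/2}I/C$.

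The matrix Chernoff bound now gives $\sum_{P<i\le p}\gamma_i\mathbf x_i\mathbf x_i'\succeq2\sigma^2I$, with $\sigma^2=s/C$, except with probability $(n+1)e^{-s/(Cn)}$. This is negligible.

Tell the learner whether this inequality holds in all $N$ draws. Given the revealed data, that event is independent of $\theta_1,\ldots,\theta_P$, of $u_0$, and of the summands with $j\le P$. Conditionally on it, the noise matrices are independent and identically distributed, and have the law of $\sqrt2\sigma G$ as a factor. Thus (3) and (C2) hold with $\tau_0=\sigma$.

*Checking (C2) for three-point entries.* Split $\tau G$ into three independent parts of equal variance. One is $\tau_0G$, and the other two are included in $W$. Fix $j\le P$, and condition on $\mathbf y_n$ and $w_j$ with $|r_j|\le n^{-1/2}\log n$. Let $\mathbf y_*\in\mathbb R^{n+1}$ be $\mathbf y_n$ centered, scaled to unit length, and extended by a zero. Then $\|\Pi_j\mathbf y_*\|\le|r_j|$. For $P<i\le p$, put

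$$\tilde\gamma_i=1\big(U_i\le n^{-\delta/2},\ |\mathbf y_*'(I-\Pi_j)\mathbf x_i|\ge2\big).$$

These indicators are independent, have means at least $n^{-\delta/2}/C$, and are independent of all the vectors $\Pi_j\mathbf x_i$.

Except with negligible probability, $\|\Pi_j\mathbf x_i\|\le\log n$ and $\|\mathbf x_i\|^2\le2n$ for all these $i$. In that case $\tilde\gamma_i=1$ implies $|r_i|\ge\{2-o(1)\}/\sqrt{2n}\ge n^{-1/2}$, and hence $\gamma_i=1$.

Condition on the $U_i$ and on the positions of the zeros in the $\xi_i$. Put $L=\lfloor s/C\rfloor$. Except with negligible probability, each of the $m$ columns has at least $2L$ indices with $\tilde\gamma_i=1$ and a nonzero projection entry. Divide the first $2L$ into two groups of size $L$, and give each group one of the two noise parts in $W$.

The groups were chosen independently of the $\Pi_j\mathbf x_i$. After rescaling by $\sqrt{2\psi}$, Lemma 4 therefore applies to the first group with $\mathbf e=(w_j',0)'/\|w_j\|$, and to the second with $\mathbf e=(0,\ldots,0,1)'$.

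Given the $\mathbf x_i$, the $U_i$ and the zero positions, these $2m$ sums are independent of each other and of the rest of $W$. Total variation distance is subadditive under convolution and convex under mixing. Both operations preserve the property of having a given factor. It follows that the expected distance from $\nu$ to the laws having the factor $\varphi_j$, with $\sigma^2=L/2$, is negligible. Markov's inequality and a union bound over $j$ give (C2) with probability tending to one.

*Conclusion.* For both projections, $\bar q\le n^{b-a+o(1)}$ and $\lambda=n^{c+2-2b+o(1)}$. If $1<b<1+c/2$, Theorem 2(a) applies. If $b>1+c/2$, then $2k-3<a$ because $a$ is not an odd integer, and Theorem 2(b) applies. In either case $I_n\le n^{-\zeta+o(1)}$. Thus $NI_n\to0$ and $\mathcal R_n(N)\to1/2$. ∎

**Proof of Theorem 1: the upper bound.** By monotonicity, take $N=\lceil n^{\zeta+\eta}\rceil$. It suffices to estimate $\theta_J$ consistently in probability. Indeed, clipping such an estimator at $\pm M$ gives limiting risk $E(|\theta_J|-M)_+^2$, and $M$ is arbitrary. Write $X\lesssim Y$ if, for every $\epsilon>0$, we have $|X|\le n^\epsilon Y$ with probability tending to one.

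*Statistics from one draw.* Regress $\mathbf y_n$ on $w_{p+1}$ and $w_{p+2}$. Let $\mathbf e$ be minus the residual, scaled to unit length, and put $\alpha_j=\mathbf e'w_j$. The population residual is $(u-x_J)/2+\varepsilon$, so $\alpha_J/\sqrt n\to6^{-1/2}$ in probability. Also, $\alpha_{p+1}=\alpha_{p+2}=0$.

Let $\mathcal F$ be generated by the training values of $t,u,\varepsilon$ and $x_J$. Given $\mathcal F$, the other $\alpha_j$ are independent standard normal variables. Thus $\max_{j\ne J}|\alpha_j|\lesssim1$ and $\max_j|\theta_j|\lesssim1$. By (8), $\sum_jq_j\lesssim\bar s$, where $\bar s=\max(s,1)$. Finally, $n^{\delta/2}q_J$ converges in law to $|N(0,3)|^\delta$, which is almost surely positive.

For column $i$ of a draw, let $z_i$ be the inner product of its training part with $\mathbf e$, and let $z_i^*$ be its last entry. Form $k+1$ disjoint groups of $\lfloor m/(k+1)\rfloor$ columns. Let $T_0$ be the average of $z_iz_i^*$ over one group, and let $T_1,\ldots,T_k$ be the averages of $z_i^2$ over the others.

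Condition on the training data and the new point. Given $\gamma$, the $T_h$ are independent, with

$$E(T_0\mid\gamma)=\sum_{j\le p}\gamma_j\alpha_j\theta_j,\qquad E(T_h\mid\gamma)=\tau^2+\sum_{j\le p}\gamma_j\alpha_j^2\quad(h\ge1). \tag{10}$$

We can therefore write

$$T_0=\mu_0+\gamma_J\alpha_J\theta_J+D_0,\qquad T_h=\mu_1+\gamma_J\alpha_J^2+D_h,$$

where $\mu_0,\mu_1$ depend only on the data and $E(D_h\mid\gamma_J)=0$. For every fixed $r\ge2$, and given either value of $\gamma_J$,

$$\|D_0\|_r\lesssim\Big\{\frac{\bar s(\bar s+n)}m\Big\}^{1/2},\qquad \|D_h\|_r\lesssim\frac{\bar s+n}{\sqrt m}\quad(h\ge1). \tag{11}$$

To check (11), note that, given $\gamma$, the variables $z_i$ and $z_i^*$ are sub-Gaussian with variance proxies $C(\tau^2+\sum\gamma_j\alpha_j^2)$ and $C(\tau^2+\sum\gamma_j\theta_j^2)$. These proxies have $L^r$ norms $\lesssim\bar s+n$ and $\lesssim\bar s$, respectively. Averaging over a group gives the bounds in (11) for $T_h-E(T_h\mid\gamma)$. By Rosenthal's inequality, the centered terms with $j\ne J$ in (10) contribute $\lesssim\sqrt{\bar s}$. This is within both bounds because $m\le n^{1+o(1)}$.

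*The case $b<1+c/2$.* Here $(\bar s+n)/\sqrt m\le n^{1-\epsilon}$ for some $\epsilon>0$. Taking $r$ large in (11) shows that $\max_{l\le N}|D_1^{(l)}|=o_P(n)$. With probability tending to one, the first draw omits $x_J$, and the set

$$\{l:T_1^{(l)}-T_1^{(1)}>n/12\}$$

consists of exactly the draws containing $x_J$. Since $\zeta\ge\delta/2$, its size is $N_1=Nq_J\{1+o_P(1)\}$, and its complement is larger.

Subtract the mean of $T_0$ over the complement from its mean over this set. The result is $\alpha_J\theta_J$ plus an error $\lesssim\{\bar s(\bar s+n)/(mN_1)\}^{1/2}$. In the present ranges,

$$\zeta=\delta/2+\max\{0,\ b-c,\ 2b-c-1\},$$

so the error is $o_P(\sqrt n)$. Dividing by $\sqrt{n/6}$ gives a consistent estimator.

*The case $b>1+c/2$.* Let $\kappa(q)=q+O(q^2)$ be the $k$th cumulant of a Bernoulli$(q)$ variable. By conditional independence, products of distinct $T_h$ have the same expectations as the corresponding products of the conditional means (10). The joint cumulants are therefore

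$$K_0=\operatorname{cum}(T_0,\ldots,T_{k-1})=\sum_{j\le p}\kappa(q_j)\alpha_j^{2k-1}\theta_j,\qquad K_1=\operatorname{cum}(T_1,\ldots,T_k)=\sum_{j\le p}\kappa(q_j)\alpha_j^{2k}.$$

Let $\hat K_0$ and $\hat K_1$ be the same cumulants under the empirical distribution of the $N$ draws. They are invariant under shifts, so they are fixed polynomials in the empirical moments of the $T_h-ET_h$. Since $n\le s/\sqrt m$, (11) gives $\|T_h-ET_h\|_r\lesssim s/\sqrt m$. Chebyshev's inequality, applied to each empirical moment, yields

$$\hat K_i-K_i\lesssim N^{-1/2}(s/\sqrt m)^k=n^{k-1/2-\delta/2-\eta/2+o(1)}.$$

It remains to control the terms with $j\ne J$. Replace $q_j$ by $\tilde q_j$, which changes nothing on $\mathcal A_n$. Given $\mathcal F$, these terms are independent and identically distributed, with second moments $O(n^{-\delta})$ when $r_{p+1}\ge1/2$. In $K_0$ they have mean zero. In $K_1$ their common mean $\bar\kappa$ is a function of $\mathbf y_n$, $\mathbf e$ and $r_{p+1}$, so the learner knows it.

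The centered sums are $O_P(p^{1/2}n^{-\delta/2})$. This is $o_P(n^{k-1/2-\delta/2})$ because $a<2k-1$. Consequently,

$$\hat K_0=\kappa(q_J)\alpha_J^{2k-1}\{\theta_J+o_P(1)\},\qquad \hat K_1-(p-1)\bar\kappa=\kappa(q_J)\alpha_J^{2k}\{1+o_P(1)\}.$$

Thus $\sqrt{n/6}\,\hat K_0/\{\hat K_1-(p-1)\bar\kappa\}$ estimates $\theta_J$ consistently. ∎

**Proof of Remark 3.** The proof of (9) does not use the noise, so suppose $b>1$. Use the probabilities $\tilde q_j$ for all predictors, which changes the joint law negligibly. Except with negligible probability, every noiseless entry contains a nonzero term from some $j\le p$ with $j\ne J$.

For each such $j$, the normal variable in that term is independent of the sum of the other terms. A union bound over $j$ shows that an entry lies within $\epsilon$ of a rounding boundary with probability at most $Cpn^K\epsilon$, plus a negligible term.

There are polynomially many entries. Hence, for large fixed $K_1$, adding noise of size $n^{-K_1}$ changes none of the rounded entries, with probability tending to one. Any bounded estimator of $\theta_J$ from the rounded features can then be applied to the rounded noisy features, changing its risk by $o(1)$. Theorem 1 with $\tau=n^{-K_1}$, followed by letting the clipping level grow, gives the lower bound. ∎
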